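# Which Local Minimizers of TgSLOPE Can Be Trusted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** TgSLOPE selects predictors of a matrix response by combining the group SLOPE penalty with a rank-$K$ constraint. The problem is nonconvex, and its local minimizers can consist entirely of false discoveries. We ask whether the reliable ones can be recognized from the data, and show that one singular value suffices. Consider an orthogonal design with unit noise variance and $d$ response entries. With high probability, every local minimizer with $R$ discoveries has nearly the nominal false discovery proportion, provided that its $K$th singular value exceeds $\sqrt d$ by much more than $\sqrt R$ and that $R$ exceeds a logarithmic term. The bound is non-asymptotic, two-sided and simultaneous over all local minimizers. It assumes neither sparsity nor signal strength, and $\sqrt d$ cannot be lowered by a constant factor. In rank one we find the exact signal level above which the global minimizer passes this test. It can pass while its estimated response direction is asymptotically orthogonal to the true one.

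## 1. Introduction

In tensor regression with matrix responses, one observes
$$Y_i=\mathcal B^*\times_3x_i+E_i\in\mathbb R^{p_1\times p_2},\qquad i\in[n],$$
where $x_i\in\mathbb R^p$ and the noise entries are i.i.d. Gaussian. Predictor $j$ is relevant if the $j$th frontal slice of $\mathcal B^*$ is nonzero. The TgSLOPE procedure of Chen and Luo (2022) fits a $K$-dimensional subspace of responses and applies group SLOPE within it. Its weights are $\chi_K$ quantiles, which are far smaller than the $\chi_{p_1p_2}$ quantiles needed without a rank constraint.

These weights are correct for a subspace chosen in advance. The fitted subspace, however, depends on the same noise and on the starting point of the algorithm. This raises the question studied here: *given a local minimizer, can one tell whether its discoveries have the nominal error rate?*

### 1.1 Related Work

For orthogonal designs, Bogdan et al. (2015) and Brzyski et al. (2019) proved false discovery rate (FDR) control for SLOPE and group SLOPE. Chen and Luo state the same bound for TgSLOPE. Their proof treats the fitted subspace as independent of the noise, and some further condition is needed (Remark 2).

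One line of work obtains valid inference after learning a direction by using a purpose-built procedure. BONuS (Li et al., 2021) hides the data among synthetic nulls and controls the FDR in finite samples. Janková and van de Geer (2018) de-bias a consistent sparse eigenvector estimate. Montanari and Venkataramanan (2021) obtain asymptotic FDR control from approximate message passing (AMP) in proportional dimensions. These results do not cover arbitrary local minimizers of a penalized criterion.

A second line studies local minimizers through the Kac–Rice formula (Maillard et al., 2020; Fan et al., 2021). The closest works in method are Asgari et al. (2025) and Montanari and Saeed (2026). They bound the number of local minima of smooth empirical risks in proportional dimensions, up to a factor that is subexponential in the dimension. Our problem is nonsmooth and has an arbitrary aspect ratio. It also requires accuracy $e^{o(R)}$, where the number $R$ of discoveries may be far below both dimensions. Taylor et al. (2016) used the Kac–Rice formula to test a global null in convex regression.

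### 1.2 Our Contributions

We give an observable, finite-sample bound on the false discovery proportion that holds for all local minimizers at once (Theorem 3). Its proof dominates the Kac–Rice intensity by a mixture of Gaussian denoising problems. The shift used for this is a matrix form of the Onsager correction of AMP. We show that the singular value level in the bound is sharp (Proposition 5). We then show when global minimizers reach this level, with a sufficient condition in every rank (Proposition 6) and an exact threshold in rank one (Theorem 7).

### 1.3 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_k(\cdot)$ for the $k$th largest singular value. The standard Gaussian density in any dimension is $\varphi$. The map $x\mapsto Qx\Lambda$ is denoted by $Q\otimes\Lambda$. For a symmetric operator, $\det_+$ is its determinant if it is positive semidefinite, and zero otherwise.

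Given $\lambda_1\ge\dots\ge\lambda_p>0$ and $W\in\mathbb R^{p\times K}$, let $J(W)=\sum_j\lambda_j\|w\|_{(j)}$, where the row norms are sorted decreasingly. Let $W=\operatorname{prox}_J(x)$ have $R\ge1$ nonzero rows, indexed by $A$. We use three standard facts.

- **(P1)** The map $\operatorname{prox}_J$ is 1-Lipschitz and is the gradient of the convex function $\frac12\|\operatorname{prox}_J(x)\|^2$. Also $\Gamma=x-W\in\partial J(W)$.
- **(P2)** For $j\in A$, the row $\gamma_j$ is a positive multiple of $w_j$ and $\|\gamma_j\|\ge\lambda_R$. For $j\notin A$, $\|\gamma_j\|\le\lambda_R$.
- **(P3)** For almost every $x$, the derivative $D$ of $\operatorname{prox}_J$ exists and satisfies $0\preceq D\preceq\Pi_A\otimes I$, where $\Pi_A$ is the coordinate projection.

Section 2 sets up the model, Section 3 treats local minimizers, Section 4 treats global minimizers, and Section 5 concludes. Proofs are in the Appendix.

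## 2. Model

### 2.1 TgSLOPE estimate

As in the theory of Chen and Luo, the design satisfies $X^\top X=I_p$ and the noise variance is known. We scale it to one. Put $d=p_1p_2$ and $m=d-K$. Unfolding along the third mode and multiplying by $X^\top$ gives
$$Y=B+Z\in\mathbb R^{p\times d},$$
where $B$ is the unfolded coefficient tensor and $Z$ has i.i.d. $N(0,1)$ entries. Let $p_0$ be the number of zero rows of $B$. Up to a constant, the problem that TgSLOPE solves is
$$\min\Big\{\tfrac12\|Y-WH^\top\|^2+J(W):\ W\in\mathbb R^{p\times K},\ H\in\mathbb R^{d\times K},\ H^\top H=I_K\Big\}.\tag{1}$$
Its weights at level $q\in(0,1)$ are defined by
$$\Pr(\chi_K>\lambda_j)=qj/p.\tag{2}$$

### 2.2 The margin

**Definition 1.** Let $(W,H)$ be a local minimizer of (1). Let $A$ index the nonzero rows of $W$, let $R=|A|$, and let $V$ count the indices in $A$ at which the row of $B$ is zero. Define the *margin* $\Delta$ and the scale $\omega$ by
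$$\Delta=\sigma_K(W)-\sqrt m,\qquad \omega=d+R+\|\Pi_AYH\|.$$
Both are observable. The TgFDR of a procedure is $\mathbb E[V/\max\{R,1\}]$.

**Remark 2.** The weights (2) alone do not control TgFDR. Take $B=0$, fix $p$ and $K$, and let $d\to\infty$. With probability tending to one, some row of $Y$ has norm above $\lambda_1$. Fitting that row improves on $W=0$, so the TgFDR of the global minimizer tends to one.

## 3. Statistical Results

### 3.1 Certified TgFDR Control

**Theorem 3.** *Let $\operatorname{rank}B\le r$ for an integer $r$ with $K\le r\le d/3$. Fix any weights and any $\alpha\in(0,1)$. With probability at least $1-\alpha$, every local minimizer of (1) with $\Delta\ge1$ satisfies*
$$|V-\nu_R|\le\sqrt{2\nu_R\tau}+\tau,\tag{3}$$
*where $\nu_R=p_0\Pr(\chi_K>\lambda_R)$ and*
$$\tau=\frac{37K^2R^2}{\Delta^2}+12Kr\log\omega+\log\frac1\alpha .$$
*In particular, for the weights (2),*
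$$\Big|\frac VR-q\frac{p_0}p\Big|\le\sqrt{\frac{2q\tau}R}+\frac\tau R .$$

The proof is in Appendix A.1. For fixed ranks, the error vanishes when $\Delta\gg\sqrt R$ and $R\gg\log\omega$. The subspace has $Km$ free parameters, but apart from the margin the bound involves $d$ only through a logarithm. Constant weights give the same guarantee for the rank-constrained group lasso.

**Corollary 4.** *Use the weights (2) and obtain a local minimizer in any data-dependent way. Report its discoveries if $\Delta\ge1$ and $\tau\le\varepsilon R$, and report nothing otherwise. Then*
$$\mathrm{TgFDR}\le qp_0/p+\sqrt{2q\varepsilon}+\varepsilon+\alpha .$$
*If $K\in[r]$ is also chosen from the data, the bound holds with $r\alpha$ as its last term.*

This follows from Theorem 3 and a union bound over $K$.

### 3.2 Sharpness

**Proposition 5.** *Let $K=1$, $B=0$ and $d=\lceil\log^2p\rceil$, and use the weights (2) with $q$ fixed. With probability tending to one as $p\to\infty$, problem (1) has a local minimizer with*
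$$V=R=\lfloor\sqrt{\log p}\rfloor,\qquad \sigma_1(W)=(1+o(1))\sqrt d,\qquad\log\omega=o(R).$$

The proof is in Appendix A.2. If the margin were measured from $(1-\varepsilon)\sqrt m$, this minimizer would have $\tau=o(R)$ and would violate (3). Hence Theorem 3 is false with that margin, for every $\varepsilon>0$.

## 4. Margins of Global Minimizers

In this section the weights are (2), with $q$ and $K$ fixed, and $(\hat W,\hat H)$ is a global minimizer. The proofs are in Appendix B.

**Proposition 6.** *If $p\ge K$, then $\sigma_K(\hat W)\ge\sigma_K(Y)-2\|\lambda\|$. Consequently,*
$$\Delta\ge\sqrt{\sigma_K(B)^2+m}-\sqrt m-O_P(\sqrt p).$$

Thus the first term of $\tau$ is $o_P(R)$ whenever $\sigma_K(B)^2\gg p+\sqrt{pd}$. In rank one we can exploit sparsity and find the constant.

**Theorem 7.** *Let $K=1$, $d\ge3$ and $B=\mu\sqrt s\,u_0v^\top$, where $\|v\|=1$ and $u_0$ has $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Suppose that $s/p\to0$ and $\log(p+d+\mu)=o(s)$. Fix $\varepsilon>0$ and put*
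$$\ell=\sqrt{2\log(p/s)},\qquad \mu_c^2=\ell^2+2\ell\sqrt{d/s}.$$

*(a) If $\mu\ge(1+\varepsilon)\mu_c$, then in probability*
$$\frac R{\Delta^2}\to0,\qquad\frac VR\to q,\qquad\frac{R-V}s\to1,\qquad\langle\hat H,v\rangle^2-\frac{s\mu^2}{s\mu^2+d}\to0 .$$

*(b) If $\mu\le(1-\varepsilon)\mu_c$, then $|\langle\hat W,u_0\rangle|\le o_P(1)\|\hat W\|$.*

**Remark 8.** When $d\gg s\ell^2$, the range $(1+\varepsilon)\mu_c\le\mu\ll\sqrt{d/s}$ is nonempty. In this range TgSLOPE finds almost all relevant predictors and has the nominal false discovery proportion, although $\langle\hat H,v\rangle\to0$. Its validity therefore cannot be explained by consistency of the fitted subspace.

## 5. Conclusions

The $\chi_K$ calibration of TgSLOPE is valid at every local minimizer with enough discoveries whose smallest fitted singular value clears $\sqrt d$ by a wide enough margin. This condition is sufficient, and we do not claim that it is necessary for a given minimizer. The constants in Theorem 3 are conservative, so the bound is numerically informative only for large $R$. Saddle points, non-orthogonal designs and the exact threshold for $K>1$ remain open.

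## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3

For fixed $H$, problem (1) is strictly convex in $W$, with solution $\operatorname{prox}_J(YH)$. Since this solution is continuous in $H$, a local minimizer of (1) gives a local maximizer of
$$\Phi(H)=\tfrac12\|\operatorname{prox}_J(YH)\|^2.$$
The function $\Phi$ depends only on the span of $H$. Let $H_\perp\in\mathbb R^{d\times m}$ complete $H$ to an orthogonal matrix.

We regard $A,R,V,\Delta,\omega,D$ as functions of $x=YH$ through $W=\operatorname{prox}_J(x)$. When $\Delta\ge1$, define
$$\Sigma=W^\top W,\qquad U=W\Sigma^{-1/2},\qquad M=W^\top x,\qquad N=\frac{U^\top x}{\sqrt m}=\frac{\Sigma^{-1/2}M}{\sqrt m},\qquad\rho=\frac{\sqrt m}{\sigma_K(W)}.$$
By (P2), $M$ is symmetric and $M\succeq\Sigma$. We also have $\|W\|\le\omega$, $\|N\|_2\le\omega$, $1-\rho\ge1/\omega$ and $\rho/(1-\rho)=\sqrt m/\Delta$.

Let $P$ be an orthogonal projection of rank $r$ whose range contains the rows of $B$. Put $S=H^\top(I-P)H$, which satisfies $0\prec S\preceq I$ for almost every $H$. Let $t_1,\dots,t_K$ be the singular values of $T=NS^{1/2}$, and set
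$$\kappa=\min\{2,\max_i|1-1/t_i|\},\qquad \tau_1=\frac{2KR\sqrt m\,\kappa}\Delta-\frac{m\kappa^2}{36}+\frac{K^2R}{4\Delta^2}.$$
Maximizing over $\kappa$ gives $\tau_1\le37K^2R^2/\Delta^2$. We prove the stronger statement that (3) holds with $\tau$ replaced by
$$\tau_0=\tau_1+12Kr\log\omega+\log(1/\alpha).\tag{4}$$

**Step 1: counting local maximizers.** Let $\mathcal F\subset\{(H,x):\Delta\ge1\}$ be measurable and invariant under $(H,x)\mapsto(HO,xO)$ for orthogonal $O$. We claim that
$$\Pr\{\text{some local maximizer has }(H,YH)\in\mathcal F\}\le\mathbb E_H\int\mathbf 1_{\mathcal F}\,\mathcal I(H,x)\,dx,\tag{5}$$
where $H$ is Haar distributed and
$$\mathcal I=e^{mK/2}(\det N)^m\,\varphi(x-BH)\,e^{-\|U^\top BH_\perp\|^2/2}\,\mathcal D,$$
$$\mathcal D=\mathbb E\det\nolimits_+\big(I-D^{1/2}(yy^\top\otimes M^{-1})D^{1/2}\big).$$
Here $y=(I-UU^\top)(BH_\perp+Z')$, and $Z'$ is a standard Gaussian $p\times m$ matrix.

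Since $\Phi$ is not twice continuously differentiable, we derive this Kac–Rice bound from the area formula. Write $Y=xH^\top+yH_\perp^\top$. The span of $H$ is critical exactly when $W^\top y=0$. Choose locally smooth frames $(H,H_\perp)$ on the Grassmannian, and an orthonormal basis $U_\perp$ of the complement of $U$ that depends smoothly on $W$. Then
$$(H,x,\zeta)\mapsto Y=xH^\top+U_\perp\zeta H_\perp^\top$$
is a locally Lipschitz map between spaces of dimension $pd$. The preimages of $Y$ are its critical points with $\operatorname{rank}W=K$. Such a map sends null sets to null sets, so almost surely (P3) and $S\succ0$ hold at all these critical points.

Changing frames does not change the Jacobian, so we may take $dH=H_\perp\Theta$ and $dH_\perp=-H\Theta^\top$ at the point considered. Differentiating $Y$ and the constraint $W^\top y=0$ gives
$$dY\,H=dx-y\Theta,\qquad W^\top dY\,H_\perp=M\Theta^\top-(D\,dx)^\top y .$$
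Moreover, $U_\perp^\top dY\,H_\perp$ equals $d\zeta$ plus terms in $(\Theta,dx)$. Eliminating $dx$ shows that the Jacobian is $(\det\Sigma)^{-m/2}|\det\mathcal H|$, where
$$\mathcal H\Theta=\Theta M-y^\top D(y\Theta).$$
The operator $\mathcal H$ is minus the Hessian of $\Phi$, so it is positive semidefinite at a local maximizer. Since $\mathcal K^*\mathcal K$ and $\mathcal K\mathcal K^*$ have the same nonzero eigenvalues for $\mathcal K\Theta=D^{1/2}(y\Theta M^{-1/2})$,
$$\det\nolimits_+\mathcal H=(\det M)^m\det\nolimits_+\big(I-D^{1/2}(yy^\top\otimes M^{-1})D^{1/2}\big).$$
The density of $Y$ at such a point is
$$\varphi(x-BH)\,\varphi(\zeta-U_\perp^\top BH_\perp)\,(2\pi)^{-mK/2}e^{-\|U^\top BH_\perp\|^2/2}.$$
The Grassmannian has volume $\prod_{i=1}^K\pi^{m/2}\Gamma(i/2)/\Gamma((m+i)/2)$. The largest factor is the first, and $\Gamma(z+\frac12)\ge\sqrt\pi(z/e)^z$. Hence the volume is at most $(2\pi e/m)^{mK/2}$. The area formula and Markov's inequality give (5).

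**Step 2: the expected determinant.** Put $\mathcal J(\Lambda)=\det(I-(I\otimes\Lambda)D)$ and $\Lambda_0=mM^{-1}$, so that $\|\Lambda_0\|_2\le\rho^2$. We claim that
$$\mathcal D\le\omega^{K^2}e^{K^2R/(4\Delta^2)}\mathcal J(\Lambda_0).\tag{6}$$
Let $\mathcal A$ be the operator inside $\mathcal D$. Let $\bar{\mathcal A}$ be the same operator with $yy^\top$ replaced by $m\Pi$, where $\Pi=I-UU^\top$. Then $\bar{\mathcal A}\succeq(1-\rho^2)I$. Define the symmetric matrix $Q$ by
$$z^\top Qz=\operatorname{tr}\big[D^{1/2}\bar{\mathcal A}^{-1}D^{1/2}(\Pi zz^\top\Pi\otimes M^{-1})\big].$$
By (P3), $0\preceq Q\preceq(1-\rho^2)^{-1}\operatorname{tr}(M^{-1})\,\Pi\Pi_A\Pi$. Thus $Q$ has rank at most $R$, and $\|Q\|_2\le K/(2\Delta\sqrt m)$.

Let $z_1,\dots,z_m$ be the columns of $BH_\perp+Z'$. Concavity of $\log\det$ gives
$$\det\nolimits_+\mathcal A\le\det\bar{\mathcal A}\,\exp\Big(-\sum_i(z_i^\top Qz_i-\operatorname{tr}Q)\Big).$$
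Whatever the mean of $z_i$, we have $\mathbb Ee^{-z_i^\top Qz_i}\le\det(I+2Q)^{-1/2}\le e^{-\operatorname{tr}Q+\operatorname{tr}Q^2}$. Therefore $\mathcal D\le e^{K^2R/(4\Delta^2)}\det\bar{\mathcal A}$.

Replacing $\Pi$ by $I$ in $\bar{\mathcal A}$ is a perturbation of rank at most $K^2$, and the new determinant is $\mathcal J(\Lambda_0)$. Both spectra lie in $[1/\omega,1]$, so interlacing proves (6).

**Step 3: Gaussian reference laws.** Fix $H$ and a $K\times K$ matrix $L$ with $\|L\|_2<1$. Put $\Lambda=LS^{1/2}$ and, for all $x$, define
$$F(x)=x-\operatorname{prox}_J(x)\Lambda=\Gamma+W(I-\Lambda),\qquad f_{H,L}(x)=\varphi(F(x)-BH)\,\mathcal J(\Lambda).$$
The Lipschitz map $F$ is injective, because $x\mapsto\operatorname{prox}_J(x)\Lambda$ is a strict contraction. Its Jacobian is $\mathcal J(\Lambda)>0$.

For $j\in A$, (P2) gives $\langle F_j,w_j\rangle>\lambda_R\|w_j\|$, and so $\|F_j\|>\lambda_R$. For $j\notin A$, it gives $\|F_j\|\le\lambda_R$. Hence $V$ is exactly the number of null rows with $\|F_j\|>\lambda_R$. Changing variables from $x$ to $F$ yields, for $k\ge1$,
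$$\int_{\{R=k,\,V=l\}}f_{H,L}(x)\,dx\le b(k,l):=\Pr\big\{\mathrm{Bin}\big(p_0,\Pr(\chi_K>\lambda_k)\big)=l\big\}.\tag{7}$$
The same bound holds for the average $\bar f_H$ of $f_{H,L}$ over $L$ uniform in the spectral unit ball.

**Step 4: domination of the intensity.** Fix $(H,x)$ with $\Delta\ge1$. Write $G=\Sigma^{1/2}L$, so that $W\Lambda=UGS^{1/2}$. Let $c_k^\top$ be the rows of $GS^{1/2}$, and let $b_k$ be the columns of $B^\top U$.

The vector $v_k=(I-P)HS^{-1}c_k$ satisfies $H^\top v_k=c_k$, $\langle b_k,v_k\rangle=0$ and $\|v_k\|^2=c_k^\top S^{-1}c_k$. Consequently,
$$\langle b_k,Hc_k\rangle=-\langle H_\perp^\top b_k,H_\perp^\top v_k\rangle\le\tfrac12\|H_\perp^\top b_k\|^2+\tfrac12c_k^\top S^{-1}c_k-\tfrac12\|c_k\|^2 .$$
Summing over $k$ gives
$$\langle BH,W\Lambda\rangle+\tfrac12\|W\Lambda\|^2-\tfrac12\|U^\top BH_\perp\|^2\le\tfrac12\|G\|^2.$$
Since $\langle x,W\Lambda\rangle=\sqrt m\langle T,G\rangle$, expanding the Gaussian densities gives
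$$\varphi(x-BH)\,e^{-\|U^\top BH_\perp\|^2/2}\le\varphi(F(x)-BH)\,e^{-\sqrt m\langle T,G\rangle+\|G\|^2/2}.\tag{8}$$

Let $O$ be the orthogonal polar factor of $T$, and put $L_*=\sqrt m\,\Sigma^{-1/2}O$. Then $\|L_*\|_2=\rho$, so a positive margin is exactly what makes $L_*$ admissible in Step 3.

Take any $L$ with $\|L-L_*\|_2\le\omega^{-3}$. Then $\|L\|_2\le(1+\rho)/2$ and $\|G-\sqrt mO\|_2\le\omega^{-2}$. Because $\sqrt m\|O-T\|_2\le\omega$ and $K\le\omega/3$, the exponent on the right of (8) is at most
$$-m\sum_it_i+mK/2+1.\tag{9}$$

Next we compare $\mathcal J(\Lambda)$ with $\mathcal J(\Lambda_0)$. Since $M$ is symmetric, $\Lambda_0=\sqrt m\,\Sigma^{-1/2}T^{-\top}S^{1/2}$. We have $\|O-T^{-\top}\|_2=\max_i|1-1/t_i|$, and both $L_*S^{1/2}$ and $\Lambda_0$ have norm at most $\rho$. Hence
$$\|\Lambda-\Lambda_0\|_2\le\rho\kappa+\omega^{-3}.$$
Differentiate $\log\mathcal J$ along the segment from $\Lambda$ to $\Lambda_0$. Using $\operatorname{tr}D\le KR\le\omega^2/4$, we obtain
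$$\log\frac{\mathcal J(\Lambda_0)}{\mathcal J(\Lambda)}\le\frac{2KR(\rho\kappa+\omega^{-3})}{1-\rho}\le\frac{2KR\sqrt m\,\kappa}\Delta+1.\tag{10}$$

Let $\psi(t)=t-1-\log t$. This is at least $(1-1/t)^2/2$ for $t\ge1$, and at least $(1-t)^2/2$ for $t\le1$. It follows that $\sum_i\psi(t_i)\ge\kappa^2/18$. Since $\det N=(\det S)^{-1/2}\prod_it_i$ and $m-r\ge m/2$,
$$\begin{aligned}(\det N)^me^{mK-m\sum t_i}&=(\det S)^{-(m-r)/2}(\det N)^r\,e^{r\sum(1-t_i)-(m-r)\sum\psi(t_i)}\\&\le(\det S)^{-(m-r)/2}\,\omega^{2Kr}e^{-m\kappa^2/36}.\end{aligned}$$
Combine this with (6) and (8)–(10), and average over the admitted matrices $L$. They form a fraction $\omega^{-3K^2}$ of the unit ball, so
$$\mathcal I(H,x)\le\omega^{8Kr}e^{\tau_1}(\det S)^{-(m-r)/2}\,\bar f_H(x).\tag{11}$$

**Step 5: integration.** For Haar $H$, $\det S$ has Wilks' distribution (Muirhead, 1982). It is a product of independent $\mathrm{Beta}((d-r-i+1)/2,\,r/2)$ variables, $i\in[K]$. Therefore
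$$\mathbb E_H(\det S)^{-(m-r)/2}=\prod_{i=1}^K\frac{\Gamma(\frac{K-i+1}2)\,\Gamma(\frac{d-i+1}2)}{\Gamma(\frac{K-i+1+r}2)\,\Gamma(\frac{d-r-i+1}2)}\le\big(2(d/2)^{r/2}\big)^K\le d^{Kr}.$$
Take $\mathcal F=\{\Delta\ge1,\ b(R,V)\le e^{-\tau_0}\}$. We have $d\le\omega$ and $R(R+1)^2\le\omega^3$, so on $\mathcal F$ inequality (11) gives
$$\mathcal I\le\frac{\alpha}{R(R+1)^2}\cdot\frac{(\det S)^{-(m-r)/2}}{d^{Kr}}\cdot\frac{\bar f_H(x)}{b(R,V)} .$$
By (7), the right side of (5) is at most $\alpha\sum_{k\ge1}(k+1)/(k(k+1)^2)=\alpha$.

Thus, with probability at least $1-\alpha$, every local minimizer with $\Delta\ge1$ has $b(R,V)>e^{-\tau_0}$. Put $z=|V-\nu_R|$. Bernstein's inequality gives $b(R,V)\le\exp\{-z^2/(2\nu_R+2z/3)\}$, and hence $z\le\sqrt{2\nu_R\tau_0}+\tau_0$. ∎

### A.2 Proof of Proposition 5

The hazard rate of $\chi_1$ at $z$ lies in $[z,z+1]$. So if $z>z'$ are its quantiles at tail probabilities $\pi<\pi'$, then
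$$z'(z-z')\le\log(\pi'/\pi)\le(z+1)(z-z').\tag{12}$$

Let $R=\lfloor\sqrt{\log p}\rfloor$ and $R'=\lfloor(\log p)^{3/4}\rfloor$. Take $\lfloor p^{1/5}\rfloor$ disjoint blocks $A_i$ of $R$ rows. Put $u_i=\mathbf 1_{A_i}/\sqrt R$ and $h_i=Y^\top u_i/\|Y^\top u_i\|$. For each $i$ we can write $Yh_i=\|Y^\top u_i\|u_i+(I-u_iu_i^\top)g$, with $g$ standard Gaussian.

Let $\delta=\min_{j<R}(\lambda_j-\lambda_{j+1})/4$. By (12), $\delta\ge c/(R\lambda_1)$. Call block $i$ *flat* if the entries of $Yh_i$ on $A_i$ lie within $\delta$ of their mean. These events are independent, and each has probability at least $(c\delta)^R=p^{-o(1)}$. By this and union bounds, the following hold with probability tending to one:

- There are $p^{1/5-o(1)}$ flat blocks.
- For all $i\ne k$, $\|Y^\top u_i\|=\sqrt d+O(\sqrt{\log p})$ and $|\langle h_i,h_k\rangle|\le1/2$.
- For all $i$, the entries of $Yh_i$ in the other blocks have magnitude below $\lambda_{\lfloor\sqrt p\rfloor}$.

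Condition on rows in the blocks with these properties. Call block $i$ *clean* if all entries of $Yh_i$ outside the blocks have magnitude below $\lambda_{R+R'}$. This has probability $p^{-o(1)}$. One row violates the condition for two given blocks with probability at most $4\exp(-2\lambda_{R+R'}^2/3)=o(1/p)$. Hence two blocks are both clean with at most $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, the number of clean flat blocks is asymptotic to its mean, which diverges.

Now condition on block $i$ being clean, and count the entries of $Yh_i$ outside $A_i$ with magnitude at least $\lambda_{R+k}$. For $k\le R'$ there are none. For $k>R'$, the count is stochastically at most $\mathrm{Bin}(p,q(R+k)/p)+o(k)$. By Chernoff's bound, it is below $k$ for every $k$ with probability $1-o(1)$. Markov's inequality then shows that, with probability tending to one, some flat block satisfies
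$$|(Yh_i)_{A_i^c}|_{(k)}<\lambda_{R+k}\quad\text{for all }k.$$

Let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_R$. For $1\le k<R$, any $k$ centered entries of this block sum to at most
$$\delta\min\{k,R-k\}<2\delta k(R-k)\le\sum_{j\le k}(\lambda_j-\bar\lambda).$$
Also $\|Y^\top u_i\|>J(u_i)$, because $J(u_i)=O((\log p)^{3/4})$. These strict inequalities persist for $h$ near $h_i$, and they imply the subgradient conditions for
$$\operatorname{prox}_J(Yh)=\big(u_i^\top Yh-J(u_i)\big)u_i .$$
Hence $h_i$ locally maximizes $\Phi$, and the corresponding local minimizer of (1) has the stated properties. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 6

Problem (1) maximizes the gain $\langle YH,W\rangle-\frac12\|W\|^2-J(W)$. Rotate so that the last column of $\hat W$ has norm $\sigma=\sigma_K(\hat W)$. Setting this column to zero does not increase $J$. Since $J$ is $\|\lambda\|$-Lipschitz, $\|\Gamma\|\le\|\lambda\|$, so the gain falls by at most $\sigma^2/2+\sigma\|\lambda\|$.

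There is a unit vector $h$, orthogonal to the other columns of $\hat H$, with $\|Yh\|\ge\sigma_K(Y)$. Use $h$ as the last column of $H$, and the best multiple of $Yh$ as the last column of $W$. This raises the gain by at least $\frac12(\sigma_K(Y)-\|\lambda\|)_+^2$. Optimality gives $\sigma+\|\lambda\|\ge\sigma_K(Y)-\|\lambda\|$.

For the weights (2), $\|\lambda\|^2\le(p/q)\mathbb E\chi_K^2=pK/q$. Projecting $Y$ on the top $K$ left singular vectors of $B$ gives
$$\sigma_K(Y)^2\ge(\sigma_K(B)-\|Z_1\|_2)_+^2+\sigma_K(Z_2)^2,$$
where $Z_1$ and $Z_2$ are standard Gaussian matrices of sizes $K\times K$ and $K\times m$. The second claim follows. ∎

### B.2 Proof of Theorem 7

We may assume $u_0\ge0$. Put $\theta=\mu\sqrt s$ and $\Psi(u)=\|Y^\top u\|-J(u)$. Then $\hat W=\Psi(\hat u)_+\hat u$, where $\hat u$ maximizes $\Psi$ on the unit sphere, and $\hat H\propto Y^\top\hat u$ if $\hat W\neq0$. Choose the sign so that $\langle\hat u,u_0\rangle\ge0$.

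As in Montanari and Richard (2016), we match a Gaussian comparison upper bound with a constructive lower bound. We use this to show that $\kappa$ in (4) is small.

Let $\bar\lambda$ be the mean of $\lambda_1,\dots,\lambda_s$. By (12), $\bar\lambda\sim\ell$ and $\sum_{j\le s}(\lambda_j-\bar\lambda)^2=o(s)$. Put $J_0=J(u_0)=\sqrt s\,\bar\lambda$, and define the convex function
$$\phi(c)=\sqrt{\theta^2c^2+m}-J_0c,\qquad 0\le c\le1 .$$
We have $s\mu_c^2\sim J_0^2+2J_0\sqrt m$. So, for some $c_0>0$, the difference $\phi(1)-\phi(0)$ is at least $c_0J_0$ in case (a) and at most $-c_0J_0$ in case (b).

**Step 1: an upper bound.** Let $q'=(1+q)/2$. Put $\lambda'_j=\lambda_j$ for $j\le s$, and let $\lambda'_j$ be the weight (2) at level $q'$ for $j>s$. Define $J'\le J$ and $\Psi'\ge\Psi$ with these weights. We claim that, for closed $\mathcal C\subset[0,1]$,
$$\max_{|\langle u,u_0\rangle|\in\mathcal C}\Psi'(u)\le\max_{c\in\mathcal C}\Big\{\phi(c)+(1+o(1))\sqrt{s(1-c^2)}\Big\}+O_P(1).\tag{13}$$

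The left side is 1-Lipschitz in $Z$, so it suffices to bound its mean. For bounded $f$ and any set of pairs of unit vectors, the Sudakov–Fernique inequality (Vitale, 2000) gives
$$\mathbb E\sup\{u^\top Zh+f(u,h)\}\le\mathbb E\sup\{g^\top u+g'^\top h+f(u,h)\},$$
where $g,g'$ are independent standard Gaussian vectors. Take $f=\theta\langle u,u_0\rangle\langle h,v\rangle-J'(u)$, and write $c=|\langle u,u_0\rangle|$. The maximum over $h$ contributes at most $\sqrt{\theta^2c^2+m}$, plus an error that is independent of $u$ and has bounded mean.

Let $g_1$ be the restriction of $g$ to the support of $u_0$. Let $g_2$ and $u_2$ be the restrictions of $g$ and $u$ to its complement. Since $J'(u)\ge J_0c+\sum_j\lambda'_{s+j}|u_2|_{(j)}$,
$$g^\top u-J'(u)\le|g^\top u_0|-J_0c+\zeta\sqrt{1-c^2},\qquad\zeta^2=\|g_1\|^2+\sum_j\big(|g_2|_{(j)}-\lambda'_{s+j}\big)_+^2 .$$
The variable $\zeta$ is 1-Lipschitz in $g$. So (13) follows once the last sum has mean $o(s)$.

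We split this sum as in Su and Candès (2016). The number of entries of $|g_2|$ above $\lambda'_{s+j}+z$ is binomial with mean at most $jx_j$, where
$$x_j=q'(1+s/j)\,e^{-z\lambda'_{s+j}-z^2/2}.$$
Fix $C$ with $q'(1+1/C)<1$. For $j\le Cs$, the probability that this number reaches $j$ is at most $\min\{1,x_j\}$. Integrating against $2z\,dz$ and summing gives $O(s/\ell^2)$. For $j>Cs$, Chernoff's bound gives $(x_je^{1-x_j})^j\le\eta^{j-1}e^{1-z^2/2}$ for a constant $\eta<1$, and these terms contribute $O(1)$. This proves (13).

In case (b), apply (13) with $\mathcal C=[\delta,1]$ for fixed $\delta>0$. By convexity, the bound is at most $\sqrt m-\delta c_0J_0+O_P(\sqrt s)$. A null coordinate vector has $\Psi\ge\sqrt m-\lambda_1-O_P(1)$, and $\lambda_1=o(\sqrt s)$. This proves (b).

From now on assume (a), and put $a=\phi'(1)\ge c_0J_0$. We have $\Psi(u_0)=\phi(1)+O_P(1)$. Comparing this with (13) for $\mathcal C=[0,1-\delta]$ gives
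$$\|\hat u-u_0\|=o_P(1),\qquad\Delta\ge c_0J_0-O_P(1).\tag{14}$$
For $\mathcal C=[0,1]$, the maximizer on the right of (13) has $1-c=O(s/J_0^2)=o(1)$. In that range $\phi'(c)\ge ca-(1-c)J_0=(1-o(1))a$. Therefore
$$\max\Psi'\le\phi(1)+(1+o(1))\frac s{2a}+O_P(1).\tag{15}$$

**Step 2: a matching lower bound.** Let $h_0=Y^\top u_0/\|Y^\top u_0\|$. Let $\xi$ be the projection of $Yh_0$ on the vectors that are supported with $u_0$ and orthogonal to it. This is a standard Gaussian vector in dimension $s-1$. Put
$$e=\xi/\|\xi\|,\qquad\beta=\sqrt s/a=O(1/\ell),\qquad c=\sqrt{1-\beta^2},\qquad u=cu_0+\beta e.$$
Given $h_0$ and $\xi$, the vector $Y^\top e-\|\xi\|h_0$ is standard Gaussian in $h_0^\perp$. With $y_0=\sqrt{\theta^2+m}$, it follows that
$$\|Y^\top u\|=\big\{(cy_0+\beta\sqrt s)^2+\beta^2m\big\}^{1/2}+O_P(1).$$
We have $\theta^2/y_0=a+J_0=O(a)$ and $y_0\ge a$. Expanding the square root gives
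$$\|Y^\top u\|\ge y_0-\tfrac12\beta^2(a+J_0)+\beta\sqrt s-o(s/a)-O_P(1).$$

Since $u$ has the same support as $u_0$ and its entries sum to $c\sqrt s$,
$$J(u)=cJ_0+2\bar\lambda\sum_j(u_j)_-+\sum_{j\le s}(\lambda_j-\bar\lambda)\big(|u|_{(j)}-c/\sqrt s\big).$$
The last sum is $o(\beta\sqrt s)$ by the Cauchy–Schwarz inequality. Also $(u_j)_-\le s\beta^3|e_j|^3/c^2$ and $\sum_j|e_j|^3=O_P(s^{-1/2})$. So the middle term is $O_P(\ell\beta^3\sqrt s)=o_P(\beta\sqrt s)$. Using $\beta\sqrt s=s/a$ and $c\le1-\beta^2/2$, we conclude that
$$\Psi(\hat u)\ge\phi(1)+(1-o_P(1))\frac s{2a}-O_P(1).\tag{16}$$

**Step 3: application of Theorem 3.** Subtract (16) from (15). Since $\ell^2=o(s)$,
$$\sum_{j>s}(\lambda_j-\lambda'_j)|\hat u|_{(j)}=\Psi'(\hat u)-\Psi(\hat u)=o_P(\sqrt s/\ell).$$
By (12), $\lambda_j-\lambda_j'$ is at least a constant times $\lambda_j/\ell^2$ for $j>s$. Hence $\sum_{j>s}\lambda_j|\hat u|_{(j)}=o_P(J_0)$. For $j>2s$ we have $|\hat u-u_0|_{(j)}\le|\hat u|_{(j-s)}$. Together with (14), this gives
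$$J(\hat u-u_0)\le\Big(\sum_{j\le2s}\lambda_j^2\Big)^{1/2}\|\hat u-u_0\|+o_P(J_0)=o_P(J_0).$$

So there is a deterministic $\eta_p\to0$ such that, with probability tending to one, $\hat u$ lies in
$$\mathcal U=\{u:\|u\|=1,\ J(u-u_0)\le\eta_pJ_0\}.$$
The weights satisfy $\lambda_j^2\ge c_q\log(2p/j)$ for a constant $c_q>0$. Moreover,
$$|g|_{(j)}^2\le4\log(p/j)+4\log\Big(p^{-1}\sum_ie^{g_i^2/4}\Big).$$
Thus $\mathbb E\max_j|g|_{(j)}/\lambda_j=O(1)$, and so $\mathbb E\sup_{\mathcal U}g^\top u=o(J_0)$.

For a standard Gaussian $p\times m$ matrix $Z'$, the theorem of Gordon (1988) and Gaussian concentration give
$$\sup_{u\in\mathcal U}\big|\|Z'^\top u\|-\sqrt m\big|\le\mathbb E\sup_{u\in\mathcal U}g^\top u+O_P(1).$$
In Appendix A.1 take $r=1$ and $P=vv^\top$. At the global minimizer,
$$\sqrt m\,t_1=\|(I-P)Z^\top\hat u\|=\sqrt m+o_P(J_0).$$
Since $\kappa\le3|t_1-1|$, (14) gives $\sqrt m\,\kappa/\Delta=o_P(1)$.

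By (14) and the Cauchy–Schwarz inequality, $(R-V)/s\to1$. Also $\log\omega=o_P(s)$. Letting $\alpha\to0$ slowly, we get $\tau_0\le o_P(1)R$ in (4). Hence $V/R\to q$. It follows that $R=O_P(s)$, and then $R/\Delta^2\to0$.

Finally, $\|Y^\top\hat u\|=\Psi(\hat u)+J(\hat u)=y_0+o_P(J_0)$, and $y_0\ge J_0$. Therefore
$$1-\langle\hat H,v\rangle^2=\frac{mt_1^2}{\|Y^\top\hat u\|^2}=\frac m{\theta^2+m}+o_P(1),$$
which gives the last claim of (a). ∎

## References

- K. Asgari, A. Montanari and B. Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
- M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.
- D. Brzyski, A. Gossmann, W. Su and M. Bogdan (2019). Group SLOPE: adaptive selection of groups of predictors. *J. Amer. Statist. Assoc.* 114.
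- Y. Chen and Z. Luo (2022). Group SLOPE penalized low-rank tensor regression. arXiv:2208.11391.
- Z. Fan, S. Mei and A. Montanari (2021). TAP free energy, spin glasses and variational inference. *Ann. Probab.* 49.
- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- J. Janková and S. van de Geer (2018). De-biased sparse PCA: inference and testing for eigenstructure of large covariance matrices. arXiv:1801.10567.
- Z. Li, C.-Y. Yang, L. Lei, N. Ho and W. Fithian (2021). BONuS: multiple multivariate testing with a data-adaptive test statistic. arXiv:2106.15743.
- A. Maillard, G. Ben Arous and G. Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning.*
- A. Montanari and E. Richard (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory* 62.
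- A. Montanari and B. Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
- A. Montanari and R. Venkataramanan (2021). Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* 49.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- W. Su and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.
- J. Taylor, J. Loftus and R. J. Tibshirani (2016). Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.* 44.
- R. Vitale (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* 128.
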